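\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\elim}{\operatorname{\overline{lim}}}
\newcommand{\Sgn}{\operatorname{Sgn}}

\begin{document}
\title{Neuro-Adaptive Sliding Mode Control with a Sharp Gain Condition for Higher-Order Multi-Agent Teams with an Unknown Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter determines how small the switching gain can be in leader-follower sliding mode control of higher-order heterogeneous agents. The drifts of the followers and of the leader are unknown continuous functions, and the leader's trajectory is bounded. The directed graph is fixed, unknown and rooted at the leader, and measurements are noise-free. Each follower uses only its own state, its sliding variable and its weighted in-degree, and it trains growing ReLU networks online. For all positive gains, the inputs are bounded and the sliding variables stay inside prescribed barriers and tend to zero. Given any switching gain above the sum of a follower's disturbance bound and the leader's, the design makes the sliding variables exactly zero after a finite time, with finitely many network updates. No bound on a drift, a weight, an approximation error or a graph quantity enters this condition. For agents of order at least two with positive disturbance bounds, the condition is also necessary for finite-time exact sliding, even under centralized control.
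\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{team} of followers often has to track a leader that only a few of them can sense, without a model of the leader or of themselves. Sliding mode control (SMC) can make such tracking exact in spite of disturbances. Its cost is a discontinuous input, whose amplitude, the switching gain, sets the severity of chattering. A main reason to combine SMC with learning is to lower this gain.

For unknown higher-order agents on directed graphs, shallow neural networks give ultimately bounded errors \cite{ZL}, and prescribed performance control gives a preassigned residual error \cite{BR}. Asymptotic tracking has been obtained by adding a leader observer and a discontinuous term \cite{WWH}. Finite-time results include protocols for first-order agents with unknown dynamics \cite{CR} and distributed differentiators of a leader signal \cite{AL}. For the plain signum protocol under bounded disturbances, necessary and sufficient consensus conditions are given in \cite{LWL}.

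Deep neural networks (DNNs) have been adapted online for single systems \cite{PLGD,VSIF,PGMD}. The weights enter nonlinearly, and the Lyapunov analysis leaves a remainder that must be dominated by the switching term, as in \cite{PLGD}, or else leaves a residual error, as in \cite{PGMD}. The work closest to ours is that of Chaudhari, Nath and Bera \cite{CNB}, who apply DNN-based SMC to multi-agent teams. Their Theorem~1 asserts that the sliding variable stays inside a barrier and vanishes asymptotically. It requires a graph-dependent proportional gain and a switching gain
\begin{equation}\label{old}
\gamma_2\ge \Theta+(W_m\rho_m+\epsilon_m)+\omega_m+f_m .
\end{equation}
Here $\Theta>0$ depends on the graph and on weight bounds, the bracket bounds the followers' drifts, $\omega_m$ bounds the disturbances, and $f_m$ bounds the leader's drift. The relay must therefore still dominate everything that the network is meant to learn. The control law also uses the inverse of the pinned Laplacian and the network outputs of other agents.

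Gain adaptation based on the equivalent control \cite{UP,ES} approaches the size of the disturbance, but needs a bound on its derivative. For measurable disturbances and an unknown leader, we know of no result that identifies the switching gain a team needs. The difficulty lies in the graph. A follower that does not sense the leader sees only its neighbors' motion, which contains their corrective actions. Around a cycle, what one follower learns returns to it as data, so a learned bound can inflate itself.

For the plant class of \cite{CNB}, with a different controller, this letter makes the following contributions.
\begin{enumerate}
\item Condition \eqref{old} is replaced by $\gamma_{2,i}>\bar\omega_i+\bar\omega_0$, where $\bar\omega_i$ and $\bar\omega_0$ bound the disturbances of follower $i$ and of the leader. The barrier is kept, sliding becomes exact in finite time, and learning stops after finitely many updates. The followers exchange no controller variables and need not know the graph, which \cite{CNB} leaves as future work.
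\item For order at least two and $\bar\omega_i>0$, the new condition is necessary for exact sliding. Moreover, below $2\bar\omega_i+\bar\omega_0$, the worst-case number of losses of sliding of any controller grows at least linearly with the size of the network that describes the drift.
\end{enumerate}

Several ingredients are known. We use a barrier as in \cite{AY,CNB}, an integral sliding variable \cite{US}, and a filtered equivalent control \cite{UP,ES}. Our networks are the Lipschitz envelopes of set-membership identification \cite{MN,CRRM}. Updating a model only after a failure, and proving that failures are finite in number, goes back to Yakubovich \cite{BY}; see \cite{HLDY} for a recent discrete-time theory. Staged parameter growth comes from switching adaptive control \cite{FB}, and asymptotic tracking with growing gains and a bounded input is known in funnel control \cite{LT}. The new step is a learning relay whose output asymptotically stays within every state-dependent envelope of the signal it tracks (Lemma~\ref{lem:relay}). This property lets learning pass through cycles without inflation.

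\emph{Notation:} $[a]_+=\max\{a,0\}$, and $\max\emptyset=-\infty$. The set $\Sgn(a)$ is $\{a/|a|\}$ for $a\ne0$ and $[-1,1]$ for $a=0$. The essential upper limit as $t\to\infty$ is $\elim$, and $\|y\|_{[0,t]}$ is the essential supremum of $|y|$ on $[0,t]$. A formula containing $\pm$ stands for two formulas.

\section{Mathematical Preliminaries}
The leader is node $0$ and the followers are nodes $1,\dots,N$. Follower $i$ senses follower $j$ with weight $a_{ij}\ge0$, where $a_{ii}=0$, and senses the leader with weight $b_i\ge0$. The graph is \emph{rooted} if a directed path leads from the leader to every follower. In that case $h_i=b_i+\sum_ja_{ij}>0$, and we put
\[
\pi_{ij}=a_{ij}/h_i,\quad \pi_{i0}=b_i/h_i,\quad \Pi=[\pi_{ij}]_{i,j=1}^N .
\]

\begin{lemma}\label{lem:graph}
For a rooted graph, $q=(I-\Pi)^{-1}\underline1$ is well defined, where $\underline1=[1\ \cdots\ 1]^\top$. If real numbers $w_0,\dots,w_N,E$ satisfy $w_i\le\sum_{j=0}^N\pi_{ij}w_j+E$ for all $i\ge1$, then $w_i\le w_0+Eq_i$ for all $i\ge1$.
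\end{lemma}
\begin{IEEEproof}
The Markov chain with transition probabilities $\pi_{ij}$ is absorbed at $0$ from every node. Hence $\Pi^n\to0$, and $(I-\Pi)^{-1}=\sum_{n\ge0}\Pi^n$ has nonnegative entries. Apply this matrix to $(I-\Pi)(w-w_0\underline1)\le E\underline1$, where $w=[w_1\ \cdots\ w_N]^\top$.
\end{IEEEproof}

\begin{definition}
For $\mu>0$ and $|\xi|<\mu$, let
\[
\phi(\xi)=\frac{\xi}{1-\xi^2/\mu^2}.
\]
This is the derivative of the restricted potential $-\frac{\mu^2}{2}\ln(1-\xi^2/\mu^2)$. It satisfies $\phi'\ge1$ and $|\phi(\xi)|\ge|\xi|$.
\end{definition}

\section{Multi-Agent System Dynamics}
For $i=0,\dots,N$, the state $x_i=[x_i^1\ \cdots\ x_i^M]^\top\in\mathbb R^M$ obeys
\begin{equation}\label{plant}
\begin{aligned}
\dot x_i^m&=x_i^{m+1},\qquad m=1,\dots,M-1,\\
\dot x_i^M&=f_i(x_i)+u_i+\omega_i(t),
\end{aligned}
\end{equation}
with $u_0=0$.

\begin{assumption}\label{ass}
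The graph is fixed and rooted. Each $f_i$ is continuous, and each $\omega_i$ is measurable with $|\omega_i|\le\bar\omega_i$, for $i=0,\dots,N$. The leader's trajectory exists and is bounded on $[0,\infty)$.
\end{assumption}

The leader of \cite{CNB} has a time-varying drift bounded by $f_m$. It is covered by taking $f_0=0$ and $\bar\omega_0=f_m$. Any part of that drift which depends continuously on the state alone may instead be put into $f_0$, where it does not affect our gain condition.

The local synchronization errors are
\[
e_i^m=\sum_{j=1}^Na_{ij}(x_j^m-x_i^m)+b_i(x_0^m-x_i^m).
\]
The objective is to drive them to zero through an exact sliding mode, with as small a discontinuous input as possible. We measure the latter as follows.

\begin{definition}\label{def:gain}
A controller has \emph{switching gain at most $\gamma_{2,i}$} at follower $i$ if, along every closed-loop solution,
\[
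|u_i(t)-v_i(t)|\le\gamma_{2,i}\quad\text{for almost every }t,
\]
where $v_i$ is right-continuous and $v_i(t)$ is determined by the states and inputs on $[0,t]$.
\end{definition}

A controller may be centralized, but it obtains information on the followers' drifts and on the disturbances only through past states and inputs. We require that its solutions can be continued to $[0,\infty)$, also when the bounded disturbances depend continuously on the state. The term $v_i$ may contain neural networks, integrators, disturbance observers and barrier terms.

\section{Controller Design}
Choose a Hurwitz polynomial $\lambda(p)=p^{M-1}+\sum_{m<M}\lambda_mp^{m-1}$. The sliding variable of follower $i$ is the one used in \cite{ZL,CNB}:
\[
r_i=\sum_{m<M}\lambda_me_i^m+e_i^M .
\]
We say that \emph{exact sliding} is achieved if $r=[r_1\ \cdots\ r_N]^\top$ vanishes identically after a finite time. Put
\[
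s_i=\sum_{m<M}\lambda_mx_i^m+x_i^M,\quad
F_i(x)=\sum_{m<M}\lambda_mx^{m+1}+f_i(x).
\]
Then
\begin{equation}\label{sdyn}
\dot s_i=F_i(x_i)+u_i+\omega_i,\qquad
\frac{r_i}{h_i}=\sum_{j=0}^N\pi_{ij}s_j-s_i .
\end{equation}

The controller consists of two copies of one unit, which we call a \emph{learning relay}. The unit has parameters $\gamma,\mu,\tau>0$. It receives a state $x(t)\in\mathbb R^M$ and an absolutely continuous scalar error $\xi(t)$ with $|\xi(0)|<\mu$, and it produces an output $\nu(t)$. Define the \emph{demand}
\begin{equation}\label{demand}
y=\nu+\dot\xi .
\end{equation}
This is the output that would hold $\xi$ constant. The unit uses only the integral of $y$, which it obtains from $\xi+\int\nu$.

The unit stores a stage number $k$, initially $1$, and two finite lists $\mathcal D^\pm\subset\mathbb R^M\times\mathbb R$, initially empty. They define the networks
\begin{equation}\label{net}
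\mathcal N^\pm(x)=\max_{(p,a)\in\mathcal D^\pm}\big(a-k\|x-p\|_1\big),
\end{equation}
which estimate upper envelopes of $\pm y$. For a list of $S\ge2$ pairs, \eqref{net} is a ReLU network with $O(MS)$ neurons and depth $O(\log S)$, since absolute values and pairwise maxima are ReLU gates.

The output is $\nu=c+\chi$, where
\begin{align}
c&=k\phi(\xi)+z,\qquad \dot z=k\phi'(\xi)\chi,\label{cz}\\
\chi&\in\tfrac12(\chi^+-\chi^-)+\tfrac12(\chi^++\chi^-)\Sgn(\xi),\label{chi}
\end{align}
and $z(0)$ is chosen so that $c(0)=0$. Thus $\chi=\pm\chi^\pm$ when $\pm\xi>0$. The two levels are
\begin{equation}\label{levels}
\begin{gathered}
\chi^\pm=\epsilon_k+\theta\alpha^\pm,\qquad \alpha^\pm=[\mathcal N^\pm(x)\mp c]_+,\\
\epsilon_k=\frac{\gamma}{2k},\qquad
\theta=\frac{2(\gamma-\epsilon_k)}{\max\{2(\gamma-\epsilon_k),\,\alpha^++\alpha^-\}} .
\end{gathered}
\end{equation}
Consequently $\chi^\pm\ge\epsilon_k$ and $\frac12(\chi^++\chi^-)\le\gamma$ at all times.

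Time is divided into windows $[l\tau,(l+1)\tau)$. A window is \emph{bad} if $\xi$ does not vanish identically on it. The following update law is applied at the end of each bad window, and at no other time.
\begin{enumerate}
\item For each sign, consider the intervals $J=[t,t+\Delta]$ in the window with $0<\Delta\le1/k$, and put
\[
p=x(t),\qquad a=\pm\frac1\Delta\int_Jy .
\]
If some such pair satisfies $a>\mathcal N^\pm(p)+\epsilon_k/2$, add one of these pairs to $\mathcal D^\pm$. Any rule may be used to select it.
\item If this was the $2^k$-th bad window of stage $k$, empty both lists and increase $k$ by one. Reset $z$ so that $c$ remains continuous.
\end{enumerate}

\begin{lemma}\label{lem:relay}
Let a learning relay operate on $[0,t_1)$, with $|\xi|<\mu$ and with $y$ locally bounded.
\begin{enumerate}
\item[(a)] We have $|\chi|\le2\gamma$ and $|c(t)|\le\|y\|_{[0,t]}$. If $y$ is bounded and $t_1<\infty$, then $\sup|\xi|<\mu$.
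\end{enumerate}
Suppose now that $t_1=\infty$, that $y$ is bounded, and that $x$ is bounded and uniformly continuous. For any continuous $F:\mathbb R^M\to\mathbb R$, put $\eta^\pm=\elim\pm(y-F(x))$. Then:
\begin{enumerate}
\item[(b)] $\xi(t)\to0$.
\item[(c)] $\elim\pm(\nu-F(x))\le\eta^\pm$.
\item[(d)] If $\eta^++\eta^-<2\gamma$, only finitely many windows are bad.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:relay}.
\end{IEEEproof}

Follower $i$ runs two learning relays, both with $x=x_i$. The \emph{outer} relay has amplitude $\gamma_i$, barrier radius $\mu_i/h_i$ and output $\nu_i$. The \emph{inner} relay has amplitude $\tilde\gamma_i$, barrier radius $1$ and output $\tilde\nu_i$. Their errors and the control law are
\begin{equation}\label{law}
\begin{gathered}
\xi_i=\frac{r_i}{h_i},\qquad
\tilde\xi_i=\int_0^t\nu_i-s_i(t)+s_i(0),\\
u_i=\nu_i+\tilde\nu_i .
\end{gathered}
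\end{equation}
The window lengths are arbitrary and may differ between relays. Solutions are understood as solutions of the resulting differential inclusion \cite{Fil}, with each relay output taking the same value wherever it is used. By \eqref{chi} and \eqref{levels}, the switching gain at follower $i$ is at most
\[
\gamma_{2,i}=\gamma_i+\tilde\gamma_i .
\]

\begin{remark}
The inner relay learns the follower's own drift and makes $\dot s_i$ equal to the command $\nu_i$. The outer relay has to learn the leader's drift, but its demand is a weighted mean of the neighbors' commands, which may be wrong. Emptying the lists removes old errors. Lemma~\ref{lem:relay}(c) says that, in the limit, no new error is added. It holds for every $F$, so the relay never needs to know which function it is learning.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $|r_i(0)|<\mu_i$ for all followers, and apply \eqref{law}. Solutions exist, and every maximal solution is defined on $[0,\infty)$ and has the following properties.
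\begin{enumerate}
\item[(i)] For all positive $\gamma_i$ and $\tilde\gamma_i$, we have $|r_i(t)|<\mu_i$ for all $t\ge0$. The inputs are bounded, $r\to0$, and $x_i-x_0\to0$. The states stay in a compact set determined by the graph, $\lambda$, the $\mu_i$, the initial errors and the range of $x_0$.
\item[(ii)] If, for every follower,
\begin{equation}\label{gain}
\gamma_i>\bar\omega_0\quad\text{and}\quad\tilde\gamma_i>\bar\omega_i,
\end{equation}
then there is a finite $T$ such that $r(t)=0$ for all $t\ge T$, and $x_i-x_0\to0$ exponentially. Each relay makes finitely many updates. In particular, all gains, network sizes and network weights are bounded and eventually constant.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
Any $\gamma_{2,i}>\bar\omega_i+\bar\omega_0$ can be split as in \eqref{gain}. In particular this is true of every gain allowed by \eqref{old}. The barrier in \cite{CNB} has the form $\sum_ip_ir_i^2<\mu^2$ with $p_i>0$. If it holds initially, it is preserved by choosing $\mu_i>|r_i(0)|$ with $\sum_ip_i\mu_i^2\le\mu^2$. Each follower may also simply take $\mu_i=|r_i(0)|+1$, so the result is global.
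\end{remark}

The next theorem shows that the gain cannot be lowered further.

\begin{theorem}\label{thm:lower}
Let $M\ge2$, $n\ge1$ and $\tau>0$. Fix a rooted graph and a follower $i$ with $\bar\omega_i>0$. Consider any controller with switching gain at most $\gamma_{2,i}$ at this follower, and put $\delta=\gamma_{2,i}-\bar\omega_i-\bar\omega_0$. There is a system satisfying Assumption~\ref{ass}, in which $f_0$ is linear, $f_i$ is a ReLU network with $3n$ hidden neurons and the other drifts are zero, with the following property. Along some solution, the number of windows $[l\tau,(l+1)\tau)$ on which $r\not\equiv0$ is
\begin{enumerate}
\item[(i)] infinite, if $\delta\le0$;
\item[(ii)] at least $n\big\lceil\log_2\frac{\bar\omega_i+\delta}{2\delta}\big\rceil\ge n$, if $0<\delta<\bar\omega_i$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{corollary}
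Let $M\ge2$, and let $\bar\omega_i>0$ for every follower. A controller with switching gains at most $\gamma_{2,i}$ that achieves exact sliding along all solutions of all systems satisfying Assumption~\ref{ass} exists if and only if
\[
\gamma_{2,i}>\bar\omega_i+\bar\omega_0,\qquad i=1,\dots,N .
\]
\end{corollary}
\begin{IEEEproof}
Combine Theorem~\ref{thm:main}(ii) with Theorem~\ref{thm:lower}(i).
\end{IEEEproof}

Thus knowledge of the graph, knowledge of the leader's drift, and communication between the followers cannot lower the threshold.

\begin{remark}
Theorem~\ref{thm:main} gives no bound on $T$ or on the final stage numbers, which may be large. By Theorem~\ref{thm:lower}(ii), near the threshold no controller has a bound on the number of losses of sliding that is uniform over the drifts. The necessity statement concerns exact sliding only. Asymptotic convergence holds for all positive gains by Theorem~\ref{thm:main}(i), although $k$ may then grow without bound. Finally, the update law examines averages over arbitrarily short intervals, so it relies on noise-free measurements.
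\end{remark}

\section{Example}
We compare the gain conditions by direct calculation; no simulation is reported. Take the four third-order followers of \cite{CNB}, with $\bar\omega_i=5$. The second has the drift
\[
f_2(x)=x^1+\cos x^2+(x^3)^2 ,
\]
where the superscripts on $x$ are indices. Let the leader be undisturbed, with $f_0(x)=-x^2$ and $x_0^1(t)=10\sin t$.

At $t=\pi/2$ the leader is at $[10\ \ 0\ \ {-10}]^\top$, where $f_2=111$. Also $\sup_t|f_0(x_0(t))|=10$. Condition \eqref{old} therefore requires $\gamma_2>111+5+10=126$, and this requirement grows quadratically with the leader's amplitude.

Theorem~\ref{thm:main} applies with $\gamma_i=0.05$ and $\tilde\gamma_i=5.05$, that is, with $\gamma_{2,i}=5.1$. The same gains give exact sliding for every amplitude of the leader and every rooted graph. By Theorem~\ref{thm:lower}, no controller with switching gain $5$ can guarantee exact sliding for unknown drifts under these disturbance bounds.

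\section{Conclusion}
On a fixed rooted digraph, with a bounded leader and noise-free measurements, exact sliding can be achieved with any switching gain above the sum of the follower's and the leader's disturbance bounds. Both drifts are learned from local measurements in finitely many updates. For order at least two and positive disturbance bounds, no smaller gain suffices. Matching the lower bound of Theorem~\ref{thm:lower}(ii) by a local controller, and treating measurement noise, remain open.

\appendices
\section{Proof of Lemma~\ref{lem:relay}}\label{app:relay}
\emph{Part (a).} The bound on $\chi$ follows from \eqref{levels}. The function $c$ is continuous across updates. By \eqref{demand} and \eqref{cz}, almost everywhere,
\begin{equation}\label{filter}
\dot c=k\phi'(\xi)(\dot\xi+\chi)=k\phi'(\xi)(y-c).
\end{equation}
Since $c(0)=0$ and $k\phi'>0$, we get $|c(t)|\le\|y\|_{[0,t]}$.

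Let $y$ be bounded, put $\bar c=\sup|c|$, and let $\sigma_k$ be the starting time of stage $k$. On an interval of this stage where $\xi>0$,
\[
\frac{d}{dt}\phi(\xi)=\frac{\dot c}{k}-\phi'(\xi)\chi^+\le\frac{\dot c}{k}-\epsilon_k .
\]
The symmetric inequality holds where $\xi<0$. Integrate from the last zero of $\xi$ in $[\sigma_k,t]$, or from $\sigma_k$ if there is none. With $\Phi_k=|\phi(\xi(\sigma_k))|$, this gives
\begin{equation}\label{barrier}
|\phi(\xi(t))|\le[\Phi_k-\epsilon_k(t-\sigma_k)]_++2\bar c/k
\end{equation}
throughout stage $k$. A bounded time interval meets finitely many stages, so $\phi(\xi)$ is bounded on it. This proves (a).

If finitely many windows are bad, then eventually $\xi\equiv0$ and $\nu=y$ almost everywhere, and (b)--(d) hold. For the rest of the proof, assume that infinitely many windows are bad. Then $k\to\infty$.

\emph{Part (b).} Stage $k$ lasts at least $2^k\tau$, so \eqref{barrier} gives
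\[
\Phi_{k+1}\le[\Phi_k-\epsilon_k2^k\tau]_++2\bar c/k .
\]
In particular $\Phi_k\le\Phi_1+2\bar ck$. The bracket therefore vanishes for large $k$, and $\Phi_k\to0$. Now \eqref{barrier} yields $\xi\to0$.

\emph{Part (c).} Put
\[
\beta^\pm=\pm c+\alpha^\pm=\max\{\pm c,\,\mathcal N^\pm(x)\}.
\]
By \eqref{chi} and \eqref{levels}, $\pm\nu\le\beta^\pm+\epsilon_k$. It therefore suffices to prove
\begin{equation}\label{beta}
\limsup_{t\to\infty}\big(\beta^\pm\mp F(x)\big)\le\eta^\pm .
\end{equation}
We treat the upper sign; the lower one is symmetric.

Fix $\varepsilon>0$ and a compact set $K$ containing the range of $x$. The function $t\mapsto F(x(t))$ is uniformly continuous. Hence there are $t_2$ and $\Delta_0>0$ such that, for every $t\ge t_2$,
\begin{equation}\label{local}
y\le F(x(t))+\eta^++\varepsilon\quad\text{a.e. on }[t-\Delta_0,t+\Delta_0].
\end{equation}
Integrate \eqref{filter} over $[t-\Delta_0,t]$. Since $c$ is bounded and $k\phi'\ge k\to\infty$,
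\[
c(t)\le F(x(t))+\eta^++\varepsilon+o(1).
\]

Next consider a stage with $\sigma_k\ge t_2$ and $1/k\le\Delta_0$. Every pair in $\mathcal D^+$ was collected during this stage, so \eqref{local} gives $a\le F(p)+\eta^++\varepsilon$. As $F$ is bounded and uniformly continuous on $K$, for all large $k$ we have
\[
F(p)-k\|x-p\|_1\le F(x)+\varepsilon\quad\text{for all }p,x\in K .
\]
Thus $\mathcal N^+(x)\le F(x)+\eta^++2\varepsilon$ in all late stages. Letting $\varepsilon\to0$ proves \eqref{beta}.

\emph{Part (d).} Suppose that $\eta^++\eta^-<2\gamma$. We show that a late stage cannot end, which is a contradiction. Since $\alpha^++\alpha^-=\beta^++\beta^-$ and $\epsilon_k\to0$, \eqref{beta} shows that $\theta=1$ throughout all late stages. Fix such a stage.

First we count the stored pairs. They lie in the fixed bounded set $K\times[-\bar y,\bar y]$, where $\bar y$ bounds $|y|$. If $(p',a')$ is added to a list after $(p,a)$, then
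\[
a'-a+k\|p'-p\|_1>\epsilon_k/2 .
\]
Hence a box with side $\epsilon_k/(4kM)$ in each coordinate of $p$ and side $\epsilon_k/4$ in $a$ contains at most one pair of each list. The total number of pairs stored in the stage is therefore $S=O(k^{2M+1})$.

Call a bad window \emph{quiet} if no pair is added at its end. Letting $\Delta\to0$ in the update law, Lebesgue's differentiation theorem gives
\[
\pm y\le\mathcal N^\pm(x)+\epsilon_k/2\quad\text{a.e. on a quiet window.}
\]
When $\pm\xi>0$ and $\theta=1$, we have $\pm\nu=\beta^\pm+\epsilon_k\ge\mathcal N^\pm(x)+\epsilon_k$. So on a quiet window, $|\xi|$ decreases at rate at least $\epsilon_k/2$ while it is nonzero, and it stays at zero once it gets there.

It follows that a quiet window starts with $\xi\ne0$. By continuity, the preceding window is also bad. Every maximal run of consecutive quiet windows in the stage thus begins at $\sigma_k$ or directly after a window in which a pair was added. Since $|\xi|<\mu$, such a run has at most $1+2\mu/(\epsilon_k\tau)$ windows. The number of bad windows in the stage is consequently at most
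\[
S+(S+1)\Big(1+\frac{2\mu}{\epsilon_k\tau}\Big)=O(k^{2M+2}).
\]
For large $k$ this is less than $2^k$, so the stage never ends.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Quantities of the inner relays carry a tilde. Put $\nu_0=\dot s_0=F_0(x_0)+\omega_0$, which is bounded. By \eqref{sdyn} and \eqref{law}, $\dot s_j=\nu_j-\dot{\tilde\xi}_j$ for $j\ge1$. The two demands of follower $i$ are therefore
\begin{align}
\tilde y_i&=-F_i(x_i)-\omega_i,\label{yin}\\
y_i&=\sum_{j=0}^N\pi_{ij}\nu_j+\dot{\tilde\xi}_i-\sum_{j=1}^N\pi_{ij}\dot{\tilde\xi}_j .\label{yout}
\end{align}

\emph{Step 1: existence and boundedness.} Between updates, the closed loop is a differential inclusion in $(x_i,z_i,\tilde z_i,\tilde\xi_i)_{i\ge1}$ on the open set where $|r_i|<\mu_i$ and $|\tilde\xi_i|<1$. Its right-hand side is affine in the relay outputs. It is thus measurable in time, upper semicontinuous in the state and locally bounded, with nonempty compact convex values. Local solutions exist by \cite[\S7]{Fil}. This remains true if the disturbances depend continuously on the state. Take a solution with maximal interval $[0,t_1)$.

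By \eqref{sdyn}, $|s_i-s_0|\le\sum_{j=0}^N\pi_{ij}|s_j-s_0|+|\xi_i|$. Lemma~\ref{lem:graph} gives
\begin{equation}\label{serr}
|s_i-s_0|\le q_i\max_j|\xi_j|\le q_i\max_j\mu_j/h_j .
\end{equation}
The function $\zeta=x_i^1-x_0^1$ satisfies
\begin{equation}\label{hurwitz}
\lambda(d/dt)\,\zeta=s_i-s_0,\qquad x_i-x_0=[\zeta\ \cdots\ \zeta^{(M-1)}]^\top .
\end{equation}
Since $\lambda$ is Hurwitz, all states lie in a compact set that depends only on the data listed in (i).

By \eqref{yin}, $\tilde y_i$ is bounded on $[0,t_1)$. By Lemma~\ref{lem:relay}(a), so are $\tilde\nu_i$ and $\dot{\tilde\xi}_i=\tilde y_i-\tilde\nu_i$. Now use \eqref{yout}, together with $\nu_j=c_j+\chi_j$ and $|\chi_j|\le2\gamma_j$. There is a constant $E$, independent of $t<t_1$, such that
\[
\|c_i\|_{[0,t]}\le\|y_i\|_{[0,t]}\le\sum_{j=1}^N\pi_{ij}\|c_j\|_{[0,t]}+E .
\]
These norms are finite, so Lemma~\ref{lem:graph} with $w_0=0$ gives $\|c_i\|_{[0,t]}\le Eq_i$. Hence $y_i$, $\nu_i$ and $u_i$ are bounded on $[0,t_1)$.

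Suppose that $t_1<\infty$. Then there are finitely many updates before $t_1$. By Lemma~\ref{lem:relay}(a), all errors stay away from their barriers, and by \eqref{cz} the integrator states are bounded. The solution stays in a compact subset of its domain and can be continued, a contradiction. Thus $t_1=\infty$.

\emph{Step 2: asymptotic convergence.} The derivatives $\dot x_i$ are bounded, so each $x_i$ is uniformly continuous. Parts (b)--(d) of Lemma~\ref{lem:relay} therefore apply to every relay. Part (b) gives $\xi_i\to0$. By \eqref{serr} and \eqref{hurwitz}, $x_i-x_0\to0$. This proves (i).

\emph{Step 3: the inner relays.} Assume \eqref{gain}, and apply Lemma~\ref{lem:relay}(d) to the inner relay of follower $i$ with $F=-F_i$. By \eqref{yin}, $\eta^\pm\le\bar\omega_i<\tilde\gamma_i$. So every inner relay has finitely many bad windows. After a finite time all $\tilde\xi_i$ vanish identically, and \eqref{yout} becomes
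\begin{equation}\label{mean}
y_i=\sum_{j=0}^N\pi_{ij}\nu_j\quad\text{a.e.}
\end{equation}

\emph{Step 4: the outer relays.} For $j=0,\dots,N$, define the finite numbers
\[
w_j^\pm=\elim\pm\big(\nu_j-F_0(x_0)\big).
\]
Then $w_0^\pm\le\bar\omega_0$. By Step~2, $F_0(x_i)-F_0(x_0)\to0$. Together with \eqref{mean} and the subadditivity of $\elim$, this gives
\begin{equation}\label{etai}
\eta_i^\pm:=\elim\pm\big(y_i-F_0(x_i)\big)\le\sum_{j=0}^N\pi_{ij}w_j^\pm .
\end{equation}
Lemma~\ref{lem:relay}(c) with $F=F_0$ gives $w_i^\pm\le\eta_i^\pm$. Hence
\[
w_i^\pm\le\sum_{j=0}^N\pi_{ij}w_j^\pm,\qquad i=1,\dots,N .
\]
Lemma~\ref{lem:graph} with $E=0$ yields $w_i^\pm\le\bar\omega_0$. Inserting this in \eqref{etai} gives $\eta_i^\pm\le\bar\omega_0<\gamma_i$.

By Lemma~\ref{lem:relay}(d), every outer relay has finitely many bad windows. Thus $r\equiv0$ after some finite $T$. By \eqref{serr} and \eqref{hurwitz}, $x_i-x_0$ then decays exponentially. Updates occur only after bad windows, so there are finitely many of them.\hfill$\blacksquare$

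\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $f_0$ be linear with characteristic polynomial $(p^2+1)(p+1)^{M-2}$, and start the leader on the solution $x_0^1=\sin t$. The disturbance $\omega_0$ will vanish outside a sequence of short intervals, called \emph{strikes}. The leader's transition matrix is bounded. By making the total length of the strikes small, we therefore keep $x_0$ bounded and $|x_0^1-\sin t|\le1/4$.

For $l=1,\dots,n$, put $o_l=-\frac12+\frac{2l-1}{2n}$ and
\[
T_l(x)=\big[1-2n|x^1-o_l|\big]_+ .
\]
Each $T_l$ is a linear combination of three ReLU neurons, and at most one $T_l$ is nonzero at any point. Let
\[
f_i=\sum_{l=1}^ng_lT_l,\qquad g\in[-\bar\omega_i,\bar\omega_i]^n .
\]
The other followers have zero drift and zero disturbance.

We build a solution step by step, along with closed intervals $I_l$ that initially equal $[-\bar\omega_i,\bar\omega_i]$. The part built so far will always be a solution, with admissible disturbances, for every $g\in\prod_lI_l$. Outside the strikes we set $\omega_i=-f_i(x_i)$. This is admissible, and the net drift $f_i+\omega_i$ is then zero for every $g$.

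\emph{One strike.} Fix $l$ and write $I_l=[\bar g-\rho,\bar g+\rho]$, where $\rho\le\bar\omega_i$. Suppose that $\delta'$ satisfies
\begin{equation}\label{dprime}
\max\{\delta,0\}<\delta'<\rho .
\end{equation}
Continue the solution without strikes. If $r\not\equiv0$ on infinitely many windows, the theorem is proved. Otherwise $x_i-x_0\to0$ by \eqref{serr} and \eqref{hurwitz}. Then there is a time $t^*$, in a window later than all previous strikes, at which $x_i^1(t^*)=o_l$. Keep the solution up to $t^*$, and put
\[
G=f_0(x_0)-\sum_{m<M}\lambda_m(x_i^{m+1}-x_0^{m+1}),\quad Z=G(t^*)-v_i(t^*).
\]
The number $Z$ is determined by the past. Assume that $Z\le\bar g$; the other case is symmetric.

Replace $I_l$ by $[\bar g+\delta',\bar g+\rho]$ and put $Y=\bar g+\bar\omega_i+\delta'$. On a short interval starting at $t^*$, apply
\[
\omega_0=-\bar\omega_0,\qquad \omega_i=YT_l(x_i)-f_i(x_i).
\]
For $g_l$ in the new interval, $0<Y-g_l\le\bar\omega_i$, so $\omega_i$ is admissible. The net drift $YT_l(x_i)$ does not depend on $g$.

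Suppose that $r\equiv0$ on a right neighborhood of $t^*$. Then $\dot s_i=\dot s_0$ there, which means $u_i+YT_l(x_i)+\bar\omega_0=G$. By Definition~\ref{def:gain},
\[
|YT_l(x_i)+\bar\omega_0-(G-v_i)|\le\gamma_{2,i}\quad\text{a.e. there.}
\]
Let $t\downarrow t^*$. Right-continuity gives $Y+\bar\omega_0-Z\le\gamma_{2,i}$. However,
\[
Y+\bar\omega_0-Z\ge\bar\omega_i+\bar\omega_0+\delta'>\gamma_{2,i}.
\]
Hence $r\not\equiv0$ on the window containing $t^*$. The half-length of $I_l$ has become $(\rho-\delta')/2>0$.

\emph{Part (i).} If $\delta\le0$, then $\delta'=\rho/2$ always satisfies \eqref{dprime}, and we may strike infinitely often. The strike times tend to infinity, and the nested compact boxes $\prod_lI_l$ have a common point $g$. For this $g$ we obtain a solution on $[0,\infty)$ with $r\not\equiv0$ on infinitely many windows.

\emph{Part (ii).} Let $\kappa=\lceil\log_2\frac{\bar\omega_i+\delta}{2\delta}\rceil$, which is at least $1$. Choose $\delta'>\delta$ so close to $\delta$ that
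\[
2^{\kappa-1}<\frac{\bar\omega_i+\delta'}{2\delta'} .
\]
After $j$ strikes with index $l$, the half-length of $I_l$ satisfies $\rho+\delta'=2^{-j}(\bar\omega_i+\delta')$. Thus \eqref{dprime} holds for $j=0,\dots,\kappa-1$. We can therefore make $\kappa$ strikes for each of the $n$ indices, all in different windows.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ZL} H. Zhang and F. L. Lewis, ``Adaptive cooperative tracking control of higher-order nonlinear systems with unknown dynamics,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{BR} C. P. Bechlioulis and G. A. Rovithakis, ``Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{WWH} P. Wang, G. Wen, T. Huang, W. Yu, and Y. Lv, ``Asymptotical neuro-adaptive consensus of multi-agent systems with a high dimensional leader and directed switching topology,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 34, 2023.
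\bibitem{CR} Y. Cao and W. Ren, ``Finite-time consensus for multi-agent networks with unknown inherent nonlinear dynamics,'' arXiv:1302.4761, 2013.
\bibitem{AL} R. Aldana-L\'opez, ``Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems,'' arXiv:2609.12250, 2026.
\bibitem{LWL} M. Li, H. Wang, and D. Li, ``From control to opinion dynamics: Signum consensus protocol on arbitrary weighted directed graphs,'' arXiv:2509.06080, 2025.
\bibitem{PLGD} O. S. Patil, D. M. Le, M. L. Greene, and W. E. Dixon, ``Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network,'' \emph{IEEE Control Syst. Lett.}, vol. 6, 2022.
\bibitem{VSIF} E. Vacchini, N. Sacchi, G. P. Incremona, and A. Ferrara, ``Design of a deep neural network-based integral sliding mode control for nonlinear systems under fully unknown dynamics,'' \emph{IEEE Control Syst. Lett.}, vol. 7, 2023.
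\bibitem{PGMD} O. S. Patil, E. J. Griffis, W. A. Makumi, and W. E. Dixon, ``Simultaneous online system identification and control using composite adaptive Lyapunov-based deep neural networks,'' arXiv:2311.13056.
\bibitem{CNB} K. Chaudhari, K. Nath, and M. K. Bera, ``Deep neuro-adaptive sliding mode controller for higher-order heterogeneous nonlinear multi-agent teams with leader,'' arXiv:2507.21667, 2025.
\bibitem{UP} V. I. Utkin and A. S. Poznyak, ``Adaptive sliding mode control with application to super-twist algorithm: Equivalent control method,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{ES} C. Edwards and Y. B. Shtessel, ``Adaptive continuous higher order sliding mode control,'' \emph{Automatica}, vol. 65, 2016.
\bibitem{AY} E. Arabi \emph{et al.}, ``A neuroadaptive architecture for model reference control of uncertain dynamical systems with performance guarantees,'' \emph{Syst. Control Lett.}, vol. 125, 2019.
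\bibitem{US} V. Utkin and J. Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1996.
\bibitem{MN} M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol. 40, 2004.
\bibitem{CRRM} J.-P. Calliess, S. J. Roberts, C. E. Rasmussen, and J. Maciejowski, ``Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control,'' \emph{Automatica}, vol. 122, 2020.
\bibitem{BY} V. A. Bondarko and V. A. Yakubovich, ``The method of recursive aim inequalities in adaptive control theory,'' \emph{Int. J. Adapt. Control Signal Process.}, vol. 6, 1992.
\bibitem{HLDY} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021; arXiv:2103.11055.
\bibitem{FB} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
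\bibitem{LT} J. G. Lee and S. Trenn, ``Asymptotic tracking via funnel control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.
\end{thebibliography}
\end{document}
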